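# Linear Codes Achieve the Computation Capacity of Matched Additive-Noise Channels with Many Users of Each Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ users transmit over a prime field, a receiver observes $L$ linear combinations of their inputs in additive noise, and it must recover the same combinations of their codewords. Say that two users have the same type if their coefficient vectors are proportional. We show that if each type has sufficiently many users, and users of one type have equal rates, then linear codes with simultaneous decoding achieve the capacity region exactly. The required number of users is large, but it depends only on the field and the number of types. The memoryless noise may have any distribution. The region is described by linear constraints on a cone of rank functions. For $L=2$ it is an explicit single-letter polytope, which can be strictly smaller than the cut-set region. With few users, nonlinear codes can do better. The converse covers arbitrary codes and rests on a many-summand consequence of the polynomial Freiman–Ruzsa theorem. The same tool shows that on any additive multiple-access channel over a fixed finite abelian group, with any coefficient matrix over a fixed field and any input costs, coset codes lose at most $O(K^{-c})$ in average user rate, for some $c>0$.

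## I. Introduction

Körner and Marton [1] discovered that distributed encoders can gain by sharing a linear code when only a sum is to be recovered. Nazer and Gastpar brought this idea to multiple-access channels (MACs) [2] and developed it into compute–forward [3]. Nested linear codes with typicality encoding then extended it to general discrete memoryless channels [4], [5]. Lim, Feng, Pastore, Nazer and Gastpar [6] analyzed simultaneous decoding of $L$ combinations from $K$ users. Their achievable region has a rate penalty for each pattern of linear dependence between the true codewords and their competitors.

This work leaves two questions. Are linear codes the best codes for computation? And are the penalties in [6] forced by the problem, or only by the random ensemble?

Few converses address these questions. Capacity is known for linear channels on which the cut-set bound can be met [2], and there are bounds for a two-user erasure MAC [8]. Sen, Lim and Kim [7] proved converses for the random nested ensemble, and posed the capacity region over all codes as an open problem. Linearity of the channel does not by itself make linear codes optimal [9]. In a related noiseless source coding problem with three users, Sun [10] determined the optimal rate for some cross-ratios and bounded it for the others by sumset inequalities.

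We answer both questions for the *matched* channel $Y=\mathsf A X+Z$ over a prime field, where the receiver wants $\mathsf A X^n$. We assume that each column direction of $\mathsf A$ is shared by sufficiently many users with a common rate. Linear codes are then exactly optimal for every noise distribution, and the noise affects the capacity region only through the conditional entropies that appear in [6]. For $L=2$ we evaluate the region completely. The result shows that part of the penalty in [6] can be avoided by linear codes that are not nested, and that no code avoids the rest. For additive channels that are unmatched or have input costs, we prove that coset codes are asymptotically optimal as $K\to\infty$.

The converse starts from the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [11]. It approximates random variables by a subgroup, with an error proportional to the entropy gained by adding them. We show that with many summands, a subgroup nearly contains the summands and is nearly a period of their sum, with an error that is a *vanishing fraction* of this gain. (A different many-summand theorem, which controls the dimension of the subspace, appears in [12].) The receiver must decode the entire entropy gain of a nonlinear code. We reuse that part of the channel for extra linear codewords, and this pays for the approximation error in full.

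Section II states the problem and Section III the results. Section IV proves the capacity theorem, and Section V discusses what remains open. The other proofs are in the appendices.

Typicality is as in [13]. We write $V\le V'$ for inclusion of subgroups, and $X\bmod V$ for the coset containing $X$. The variable $U_V$ is uniform on $V$ and independent of all others. For a subspace $D\le\mathbb F_p^L$, the space of $L\times n$ matrices with all columns in $D$ is $D^n$. Logarithms are to base $p$ for the matched channel, and to base $2$ otherwise.

## II. Problem Statement

An *additive MAC* consists of a finite abelian group $G$, finite input alphabets $\mathcal X_k$, maps $\psi_k:\mathcal X_k\to G$, and the output

$$Y=\Big(\sum_{k=1}^K\psi_k(X_k)+Z,\ \Xi\Big).$$

The noise $Z\in G$ and the receiver's finite-valued side information $\Xi$ have an arbitrary joint law. They are independent of the inputs and i.i.d. over time. For example, an erasure is a value of $\Xi$ given which $Z$ is uniform.

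Fix $\mathsf A\in\mathbb F_q^{L\times K}$ with nonzero columns $a_1,\dots,a_K$. As in [6], a code of length $n$ consists of

- $K$ message sets, of rates $R_1,\dots,R_K$,
- $K$ encoders $m_k\mapsto(u_k^n,x_k^n)\in\mathbb F_q^n\times\mathcal X_k^n$, with $m_k\mapsto u_k^n$ injective, and
- a decoder that estimates $W=\sum_k a_ku_k^n\in\mathbb F_q^{L\times n}$ from $Y^n$.

We allow cost constraints $\sum_i b_k(u_{ki},x_{ki})\le nB_k$ on every codeword. Messages are independent and uniform. A rate tuple is achievable if the average error probability can be made to vanish as $n\to\infty$. The capacity region is the closure of the set of achievable tuples, and the *symmetric capacity* is the largest common rate in it.

The *matched channel* is the case

$$q=p\text{ prime},\qquad G=\mathbb F_p^L,\qquad \mathcal X_k=\mathbb F_p,\qquad \psi_k(x)=a_kx,\qquad u_k^n=x_k^n,$$

with no further constraints. Its codebooks are arbitrary subsets of $\mathbb F_p^n$. Let $E_1,\dots,E_T$ be the distinct lines spanned by the columns of $\mathsf A$. User $k$ has *type* $t$ if $a_k\in E_t$.

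**Remark 1.** Requiring $u_k^n=x_k^n$ means that the receiver wants combinations of the transmitted codewords, as in [7]. Theorem 1 uses this requirement. Theorem 2 also covers the free embeddings $u_k^n$ of [6].

## III. Main Results

For the matched channel and a subspace $D\le\mathbb F_p^L$, define

$$h(D)=H(Z\mid Z\bmod D,\ \Xi),\qquad I(D)=\dim D-h(D).$$

For uniform inputs and full-rank $\mathsf A$, $h(D)$ is the term $H(W_{\mathsf B}\mid Y,W_{\mathsf{CB}})$ of [6, Theorem 1], with $\mathsf B=\mathsf A$ and $D$ the nullspace of $\mathsf C$.

A subspace $V\le\mathbb F_p^{L\times j}$ has the *rank function*

$$r_V(D)=\dim(V+D^j)-\dim V=j\dim D-\dim(V\cap D^j).$$

Let $\mathscr P_L$ be the closure of the set of functions $\lambda r_V$, over all $\lambda\ge0$, $j\ge1$ and $V$. Rank functions add under direct sums, so $\mathscr P_L$ is a convex cone. It contains $D\mapsto\dim D$ and depends only on $p$ and $L$. Define

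$$\mathscr R=\bigcup_{\substack{r\in\mathscr P_L:\\ r(D)\ge h(D)\ \text{for all } D}}\Big\{(\bar R_1,\dots,\bar R_T)\in\mathbb R_+^T:\ \bar R_t\le1-r(E_t)\text{ for all }t\Big\}.$$

**Theorem 1 (Capacity of the matched channel).** *For every prime $p$ there is a constant $c_p$ such that the following holds for every matched channel over $\mathbb F_p$.*

1. *If $(\bar R_1,\dots,\bar R_T)\in\mathscr R$, then the tuple giving rate $\bar R_t$ to each user of type $t$ lies in the capacity region, and is approached by linear codes.*
2. *If each type has at least $m_0=2^{c_pT}$ users, then for every tuple in the capacity region, the average rates of the $T$ types form a point of $\mathscr R$.*

Thus, with $m_0$ users per type, $\mathscr R$ is the capacity region for rates that are constant on types, and it also determines the sum capacity. The proof is in Section IV.

**Remark 2.** Put $\mu=\max_{D\ne0}h(D)/\dim D$. The choice $r=\mu\dim$ corresponds to one common linear code and gives the symmetric rate $1-\mu$. This is the rate of [6, Theorem 1] at uniform inputs and $\mathsf B=\mathsf A$. The cut-set bound has the same form, but with $D$ restricted to spans of columns of $\mathsf A$.

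For two combinations, the cone can be eliminated.

**Corollary 1 (Two combinations).** *Let $L=2$ and $T\ge2$, and let $I_*$ be the minimum of $I(\ell)$ over all lines $\ell\le\mathbb F_p^2$. Then $\mathscr R$ consists of the nonnegative tuples with*

$$\bar R_t\le I(E_t)\ \text{ for all }t,\qquad \sum_{t\in\mathcal S}\bar R_t\le I(\mathbb F_p^2)+(|\mathcal S|-2)I_*\ \text{ whenever }|\mathcal S|\ge2.\tag{1}$$

*With at least $m_0$ users per type, the symmetric capacity is therefore*

$$\min\Big\{\min_tI(E_t),\ \frac{I(\mathbb F_p^2)}2,\ \frac{I(\mathbb F_p^2)+(T-2)I_*}{T}\Big\}.$$

The first two terms form the cut-set bound. The third involves the worst direction $\ell$, even if no user transmits in that direction.

**Example 1.** Let $p\ge3$, and give $m$ users to each of the columns $(1,0)$, $(0,1)$ and $(1,1)$. Let $\Xi$ be constant, and let $Z$ have entropy $h_0$ and be supported on a fourth line. The cut-set bound is $1-h_0/2$, and the rate in Remark 2 is $1-h_0$. For $m\ge m_0$, the symmetric capacity is exactly $1-2h_0/3$.

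Some lower bound on $m$ is necessary. Let $p$ be large, let $b=\lfloor\sqrt p\rfloor$, and take $Z$ uniform on the line spanned by $(-b,1)$. Then $h_0=1$, and the receiver learns $w_1+bw_2$ at each time. If all symbols lie in $\{0,\dots,\lfloor b/(2m)\rfloor-1\}$, then $0\le w_1,w_2<b$, and both can be recovered. (Integer intervals are used similarly in [16].) The rate $\log_p\lfloor b/(2m)\rfloor$ exceeds $1/3$ for $m\le p^{1/6}/4$. Linear codes cannot exceed $1/3$ for any $m$, by Remark 3 below.

For any $L$, a rich enough set of columns forces almost the whole penalty $\mu$.

**Corollary 2 (The penalties are necessary).** *Let $L\ge2$, and let the types be spanned by the vectors in $\{1\}\times\Lambda^{L-1}$, where $\Lambda\subseteq\mathbb F_p$ has $s\ge2$ elements. With at least $m_0$ users per type, the symmetric capacity $C$ satisfies*

$$1-\mu\le C\le1-(1-1/s)\mu .$$

Both corollaries are proved in Appendix A.

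We now turn to general additive MACs. Call a code a *coset code* if there is a subgroup $V\le G^n\times\mathbb F_q^{L\times n}$ with two properties. First, the pairs $(\psi_k(x_k^n),a_ku_k^n)$ of each user lie in a single coset of $V$. Second, the decoder recovers $w$ from $(s+Z^n,\Xi^n)$, with uniformly vanishing error, for *every* pair $(s,w)$ in the sum of these cosets. As in [6], the encoders may then shape their codewords, but the decoder relies only on the group structure.

**Theorem 2 (General additive MACs).** *There are $C_0,c>0$, depending only on the exponent of $G\times\mathbb F_q$, with the following property. Consider any additive MAC with $K\ge3$ users, any $\mathsf A$ and any cost constraints. For every achievable $(R_k)$, coset codes approach a tuple $(R'_k)$ with $R_k'\le R_k$ and*

$$\frac1K\sum_{k=1}^K(R_k-R_k')\le C_0K^{-c}\log|G|.$$

**Corollary 3 (Binary adder with a weight constraint).** *Let $G=\mathcal X_k=\mathbb F_q=\mathbb F_2$, $\psi_k(x)=x$ and $\mathsf A=[1\cdots1]$. Let codewords have weight at most $\tau n$, where $0<\tau\le1/2$, and let $\varepsilon=H(Z\mid\Xi)\in(0,1)$. Suppose either that $u_k^n=x_k^n$ is required, or that the noise is an erasure. Then the symmetric capacity lies between $F(\tau)$ and $F(\tau)+C_0K^{-c}$, where*

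$$F(\tau)=\begin{cases}\tau\log\dfrac1{2^\varepsilon-1},&\tau\le1-2^{-\varepsilon},\\[2mm] H_b(\tau)-\varepsilon,&\text{otherwise},\end{cases}$$

*and $H_b$ is the binary entropy function.*

For the binary symmetric channel, $F$ is also the binary dirty-paper capacity [17]. Theorem 2 and Corollary 3 are proved in Appendix B.

## IV. Proof of Theorem 1

### A. Achievability

We apply the rank partition of [6] to a wider ensemble. Fix a point of $\mathscr R$, a corresponding $r$, and $\epsilon>0$. Since $r+2\epsilon\dim\in\mathscr P_L$, there are $\lambda$ and $V\le\mathbb F_p^{L\times j}$ with

$$\lambda r_V(D)\ge h(D)+\epsilon\ \text{ for }D\neq0,\qquad \lambda r_V(E_t)\le r(E_t)+3\epsilon\ \text{ for all }t.$$

**Codebook generation.** Draw $\nu=\lceil\lambda n\rceil$ independent uniform matrices $Q_i\in\mathbb F_p^{n\times j}$, and put

$$\mathcal C=\{w\in\mathbb F_p^{L\times n}:wQ_i\in V\text{ for all }i\}.$$

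**Encoding.** User $k$, of type $t$, uses the linear code $\{x^n:a_kx^n\in\mathcal C\}$. Each $Q_i$ imposes at most $r_V(E_t)$ linear conditions on $x^n$, so the rate is at least $\bar R_t-3\epsilon-o(1)$. The desired matrix $W$ always lies in $\mathcal C$.

**Decoding.** The receiver looks for a unique $\tilde z^n$ that is jointly typical with $\Xi^n$ and satisfies $W+Z^n-\tilde z^n\in\mathcal C$. It outputs this difference.

**Analysis of the probability of error.** The true noise is jointly typical with $\Xi^n$ with probability tending to one. Classify each competitor $\tilde z^n$ by the column space $D\ne0$ of $\tilde z^n-Z^n$. A competitor in class $D$ agrees with $Z^n$ modulo $D$. For a small enough typicality parameter, the class therefore has at most $p^{n(h(D)+\epsilon/2)}$ members.

For each member, the matrices $(\tilde z^n-Z^n)Q_i$ are independent and uniform on $D^j$. They all lie in $V$ with probability $p^{-\nu r_V(D)}\le p^{-n(h(D)+\epsilon)}$. The number of classes does not depend on $n$, so the error probability vanishes. Letting $\epsilon\to0$ proves part 1.

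### B. Converse

For a random element $X$ of a finite abelian group and a subgroup $V$, define the *defect*

$$\delta_X(V)=H(X+U_V)-H(X)=\log|V|-H(X\mid X\bmod V).$$

It vanishes exactly when the law of $X$ is invariant under $V$. If $X'$ is independent of $X$, conditioning on $X'$ gives the Kaimanovich–Vershik inequality [18],

$$\delta_{X+X'}(V)\le\delta_X(V).\tag{2}$$

We also have $\delta_X(V+V')=\delta_X(V)+\delta_{X+U_V}(V')$. Together with (2), this gives

$$\delta_X(V)\le\delta_X(V+V')\le\delta_X(V)+\min\big\{\delta_X(V'),\ \log|(V+V')/V|\big\}.\tag{3}$$

We need two lemmas, proved in Appendix C.

**Lemma 1 (Many summands).** *Let $X_1,\dots,X_K$, $K\ge3$, be independent elements of a finite abelian group of exponent $e$. Put $S=\sum_kX_k$ and $\Delta=H(S)-\frac1K\sum_kH(X_k)$. There is a subgroup $V$ with*

$$\delta_S(V)+\frac1K\sum_kH(X_k\bmod V)\le C_0K^{-c}\Delta,$$

*where $C_0,c>0$ depend only on $e$.*

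In the rest of this section, $O(1)$ terms depend only on $p$ and $L$.

**Lemma 2 (Generic subspaces).** *Let $A\le B\le\mathbb F_p^{L\times n}$. In every dimension from $\dim A$ to $\dim B$, there is a subspace $V$ with $A\le V\le B$ such that, for all $D\le\mathbb F_p^L$,*

$$r_V(D)\ge\min\{r_A(D),\ \dim(B+D^n)-\dim V\}-O(1).$$

Consider any sequence of codes with vanishing error. Write $X_k=a_kx_k^n(M_k)$, where $M_k$ is the message of user $k$. Let $S_t\in E_t^n$ be the sum of the $X_k$ of type $t$, and let $S=\sum_tS_t=W$. Let $\rho_t\le n$ be the average of $H(X_k)$ over type $t$. By injectivity, $\rho_t\ge n\bar R_t$, where $\bar R_t$ is the average rate of that type. Put

$$\Delta_t=H(S_t)-\rho_t\ge0,\qquad r^*(D)=\delta_S(D^n).$$

**Step 1: The constraint imposed by the noise.** Let bars denote reduction modulo $D^n$. Given $\bar S$, the output determines $(\bar Z^n,\Xi^n)$, which is independent of $S$. Fano's inequality gives

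$$H(S\mid\bar S)\le I(S;S+Z^n\mid\bar S,\bar Z^n,\Xi^n)+o(n)\le n\dim D-nh(D)+o(n).$$

Hence

$$r^*(D)\ge nh(D)-o(n).\tag{4}$$

It now suffices to find a subspace $V\le\mathbb F_p^{L\times n}$ with

$$\dim(V\cap E_t^n)\ge\rho_t\ \text{ for all }t,\qquad r_V(D)\ge r^*(D)-O(1)\ \text{ for all }D.\tag{5}$$

Indeed, the functions $r_V/n$ lie in the compact set $\{r\in\mathscr P_L:r\le L\}$. By (4) and (5), any limit point satisfies $r\ge h$ and $r(E_t)\le1-\bar R_t$. The same compactness handles limits of achievable tuples.

**Remark 3.** For linear codebooks, $S$ is uniform on a subspace $V$, and (5) holds with $r_V=r^*$. So linear codes are confined to $\mathscr R$ for any number of users.

**Step 2: Comparison with a subspace.** For any $V$,

$$r^*(D)\le\delta_S(V+D^n)=\delta_S(V)+\delta_{S+U_V}(D^n).$$

By (2), the last term is at most $\delta_{U_V}(D^n)=r_V(D)$. Thus

$$r^*(D)\le\delta_S(V)+r_V(D).\tag{6}$$

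If $E_t\le D$, the last term is also at most $\delta_{S_t+U_V}(D^n)=r_V(D)-H(S_t\bmod V)$. Since $H(S_t\bmod V)\ge H(S_t)-\dim(V\cap E_t^n)$, we obtain

$$r^*(D)\le\delta_S(V)+r_V(D)-H(S_t)+\dim(V\cap E_t^n)\qquad\text{if }E_t\le D.\tag{7}$$

**Step 3: Construction of the subspace.** Put $\eta=2^{-T}$. Choose $c_p$ so that $m_0\ge3$ and $C_0m_0^{-c}\le\eta$ for every $T\ge1$. Apply Lemma 1 to each type, inside $E_t^n$. This gives subspaces $P_t\le E_t^n$ and numbers $\beta_t\ge0$, the averages of $H(X_k\bmod P_t)$, with

$$\delta_{S_t}(P_t)+\beta_t\le\eta\Delta_t,\qquad\dim P_t\ge\rho_t-\beta_t.\tag{8}$$

Relabel the types so that $\Delta_1\le\dots\le\Delta_T$, and set $\Delta_0=0$. We construct $0=V_0\le V_1\le\dots\le V_T$ such that

- (i) $\dim(V_t\cap E_s^n)\ge\rho_s$ for $s\le t$,
- (ii) $r_{V_t}(D)\ge r^*(D)-O(1)$ for all $D$,
- (iii) $\delta_S(V_t)\le(2^{t+1}-2)\eta\Delta_t+O(1)$.

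These hold for $t=0$. Given $V_{t-1}$, put $V^+=V_{t-1}+P_t$ and $\alpha=\lceil\delta_S(V^+)\rceil$. By (2) and (3),

$$\alpha\le\delta_S(V_{t-1})+\delta_{S_t}(P_t)+1.\tag{9}$$

We first shrink $V^+$ to restore (ii). If $\dim(V^+/V_{t-1})\le\alpha$, take $V^-=V_{t-1}$. Otherwise, use Lemma 2 to choose $V^-$ between $V_{t-1}$ and $V^+$, of codimension $\alpha$ in $V^+$. Then

$$r_{V^-}(D)\ge\min\{r_{V_{t-1}}(D),\ r_{V^+}(D)+\alpha\}-O(1).$$

By induction and (6), $V^-$ satisfies (ii) in both cases. Moreover,

$$\delta_S(V^-)\le\alpha,\qquad\dim(V^-\cap E_t^n)\ge\rho_t-\beta_t-\alpha.\tag{10}$$

Next we recover the lost rate. If $\dim(V^-\cap E_t^n)\ge\rho_t$, take $V_t=V^-$. Otherwise, let $B=V_{t-1}+E_t^n$. Every $V$ between $V_{t-1}$ and $B$ equals $V_{t-1}+(V\cap E_t^n)$, so

$$\dim V-\dim V_{t-1}=\dim(V\cap E_t^n)-\dim(V_{t-1}\cap E_t^n).\tag{11}$$

Use Lemma 2 to choose $V_t$ between $V^-$ and $B$, in the dimension for which $\dim(V_t\cap E_t^n)=\lceil\rho_t\rceil$. Then (i) holds.

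For (ii), the first term of the minimum in Lemma 2 is $r_{V^-}(D)$, which is already large enough. By (11), and then (7) applied to $D+E_t$, the second term is

$$\begin{aligned}\dim(B+D^n)-\dim V_t&=r_{V_{t-1}}(D+E_t)+\dim(V_{t-1}\cap E_t^n)-\lceil\rho_t\rceil\\&\ge r^*(D+E_t)-\delta_S(V_{t-1})+H(S_t)-\lceil\rho_t\rceil\\&\ge r^*(D)+\Delta_t-\delta_S(V_{t-1})-1.\end{aligned}$$

By (iii) and the ordering of the types, $\delta_S(V_{t-1})\le2^t\eta\Delta_{t-1}+O(1)\le\Delta_t+O(1)$. This proves (ii).

Finally, (10) gives $\dim(V_t/V^-)\le\alpha+\beta_t+1$. By (3) and (8)–(10),

$$\delta_S(V_t)\le2\alpha+\beta_t+1\le2\delta_S(V_{t-1})+2\eta\Delta_t+3,$$

which implies (iii). The subspace $V_T$ satisfies (5), and the proof is complete. ∎

## V. Discussions

On matched channels with enough users of each type, linear codes lose nothing, and the entropies that arise in simultaneous decoding determine the capacity region of Theorem 1. The optimal codes need not be nested: in Corollary 1, each type may be exempt from a different set of parity checks.

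Three limitations remain. First, our threshold $m_0$ is very large. Example 1 shows that it must grow with $p$, but we do not know its true order. Second, for $L\ge3$ we have no finite description of $\mathscr P_L$. Related cones of linear rank functions are not polyhedral [15] and have undecidable membership problems [14], so none may exist in general. Third, with free embeddings, input costs or an unmatched channel, we prove optimality only in the limit of many users.

## Appendix A. Proof of Corollaries 1 and 2

**Corollary 1.** We first show that every $r\in\mathscr P_2$, every line $\ell$ and every $\mathcal S$ with $|\mathcal S|\ge2$ satisfy

$$\sum_{t\in\mathcal S}r(E_t)\ge r(\mathbb F_p^2)+(|\mathcal S|-2)\,r(\ell).\tag{12}$$

It suffices to take $r=r_V$. With $v(D)=\dim(V\cap D^j)$, the claim reads $\sum_{t\in\mathcal S}v(E_t)\le\dim V+(|\mathcal S|-2)v(\ell)$. This is clear for $|\mathcal S|=2$. If $|\mathcal S|\ge3$ and $\ell=E_t$ for some $t\in\mathcal S$, it follows from the claim for $\mathcal S\setminus\{t\}$.

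Otherwise, choose coordinates in which $\ell$ is spanned by $(0,1)$ and $E_t$ by $(1,\lambda_t)$. Fix $t_0\in\mathcal S$, and let $V'$ be a complement of $V\cap\ell^j$ in $V$ that contains $V\cap E_{t_0}^j$. Then $V'$ is the graph of a linear map from first rows to second rows. The spaces $V'\cap E_t^j$ correspond to its eigenspaces for the distinct eigenvalues $\lambda_t$, so they are independent. Their dimensions are at least $v(E_t)-v(\ell)$, with no loss for $t=t_0$. Hence

$$\sum_{t\in\mathcal S}v(E_t)-(|\mathcal S|-1)v(\ell)\le\dim V'=\dim V-v(\ell),$$

which proves (12). Since $r\ge h$, every point of $\mathscr R$ satisfies (1).

Conversely, suppose (1) holds. Put $y_t=1-\bar R_t$ and $h_*=1-I_*$, and order the types so that $y_1\le y_2\le\cdots$. Define

$$\bar r=\max\{y_2,h_*\},\qquad\sigma_t=(\bar r-y_t)^+,\qquad f=2\bar r-\sum_t\sigma_t.$$

We claim that $f\ge\max\{\bar r,h(\mathbb F_p^2)\}$. If $\bar r=y_2$, then $f=y_1+y_2$, and we use (1) with $\mathcal S=\{1,2\}$. Otherwise, (1) with $\mathcal S=\{t:y_t<h_*\}$ gives $f\ge h(\mathbb F_p^2)\ge h_*$. Therefore

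$$r(D)=(f-\bar r)\dim D+\sum_t\sigma_t\,r_{E_t}(D)$$

belongs to $\mathscr P_2$. It equals $f$ on the plane, $\min\{\bar r,y_t\}$ on $E_t$, and $\bar r$ on every other line. So $r\ge h$ and $r(E_t)\le1-\bar R_t$.

For equal rates, the bound in (1) is monotone in $|\mathcal S|$, so only $|\mathcal S|=2$ and $|\mathcal S|=T$ matter. ∎

**Corollary 2.** The lower bound is Remark 2. For the upper bound, fix $V$. On the line spanned by $a$, the value of $r_V$ is the rank of the map $x\mapsto ax\bmod V$, whose matrix $M(a)$ is linear in $a$. Let $\bar r$ be the largest of these ranks. Some $\bar r\times\bar r$ minor of $M(a)$ is a nonzero homogeneous polynomial of degree $\bar r$. It remains nonzero when the first coordinate of $a$ is set to $1$, and it vanishes at each $a$ to order at least $\bar r-\operatorname{rank}M(a)$.

By the Schwartz–Zippel lemma with multiplicities [19], the orders of vanishing on $\Lambda^{L-1}$ of a nonzero polynomial of degree at most $\bar r$ sum to at most $\bar rs^{L-2}$. Since $r_V$ is subadditive, it follows that for all $D\ne0$,

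$$\frac1T\sum_tr_V(E_t)\ge\Big(1-\frac1s\Big)\bar r\ge\Big(1-\frac1s\Big)\frac{r_V(D)}{\dim D}.$$

The outer inequality extends to $\mathscr P_L$, and Theorem 1 gives the result. ∎

## Appendix B. Proof of Theorem 2 and Corollary 3

**Theorem 2.** Fix $\epsilon>0$. By Fano's inequality, there is a code of rates $(R_k)$ with $H(W\mid Y^n)\le n\epsilon$. Put $X_k=(\psi_k(x_k^n),a_ku_k^n)$ and $S=\sum_kX_k=(S',W)$. Data processing gives $H(W\mid S')\le n\epsilon$, so $H(S)\le n(\log|G|+\epsilon)$. By Lemma 1, there is a subgroup $V$ such that, with $\beta_k=H(X_k\bmod V)$,

$$\delta_S(V)+\frac1K\sum_k\beta_k\le C_0K^{-c}\,n(\log|G|+\epsilon).\tag{13}$$

For a random pair $X=(X',X'')$ independent of the noise, define

$$e(X)=H(X''\mid X'+Z^n,\Xi^n)=H(X+(Z^n,0)\mid\Xi^n)-H(X'+Z^n\mid\Xi^n).$$

Conditioning on $S$ shows that $e(U_V)\le e(S+U_V)$. Adding $U_V$ to $S$ raises the first entropy on the right by at most $\delta_S(V)$, by (2), and does not lower the second. Hence

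$$e_0:=e(U_V)\le n\epsilon+\delta_S(V).$$

Now use $N$ blocks. For an input pair uniform on $V^N$, let the decoder list all $w$ with posterior probability at least $2^{-N(e_0+\epsilon)}$. The list has at most $2^{N(e_0+\epsilon)}$ members, and it contains the true $w$ with probability tending to one. By translation invariance, the list shifted by the true $w$ has the same law for every input pair in $V^N$.

Let $Q$ be uniform on $\mathbb F_q^{nN\times j}$, where $j=\lceil N(e_0+2\epsilon)/\log q\rceil$, and put $V'=\{(s,w)\in V^N:wQ=0\}$. A false list member passes this check with probability at most $q^{-j}$. So for some $Q$, all pairs in $V'$, and hence in any known coset of $V'$, are decoded with uniformly vanishing error.

User $k$ keeps the codewords in its most popular coset of $V$, which form a fraction at least $2^{-\beta_k}$ of its codebook. Among concatenations of $N$ such words, it keeps those with the most popular value of $uQ$, a fraction at least $q^{-j}$. The result is a coset code for $V'$ that preserves injectivity and the cost constraints. As $N\to\infty$, user $k$ loses rate at most $(\beta_k+\delta_S(V))/n+3\epsilon$. Apply (13), and let $\epsilon\to0$ along a subsequence on which the rates converge. ∎

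**Corollary 3.** A linear code of rate $1-\varepsilon-o(1)$ corrects the noise. By averaging, one of its cosets contains $2^{n(H_b(\tau)-\varepsilon-o(1))}$ words of weight at most $\tau n$, and all users can use these words. Time sharing with silence achieves $F(\tau)$.

For the converse, by Theorem 2 it suffices to bound each user's rate in a coset code by $F(\tau)+o(1)$. Decodability makes $V$ the graph of a linear map $\phi$ on a linear code $\mathcal C$. The user's codewords lie in one coset of $\mathcal C$, and in distinct classes modulo $\ker\phi$. If $u_k^n=x_k^n$, we may intersect $V$ with the diagonal, so that $\phi$ is the identity.

For a set $J$ of coordinates, let $d(J)$ be the dimension of the image under $\phi$ of the words of $\mathcal C$ supported in $J$. Let $J_\varepsilon$ retain each element of $J$ independently with probability $\varepsilon$. Then

$$\mathbb E\,d(\{1,\dots,n\}_\varepsilon)=o(n).\tag{14}$$

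For erasure noise, this is Fano's inequality. When $\phi$ is the identity, replace the channel by an erasure channel one coordinate at a time. This never increases the equivocation of the codeword, because a bit with any prior satisfies $H(X\mid X+Z,\Xi)\ge\varepsilon H(X)$. That bound follows from the convexity of $x\mapsto H_b(H_b^{-1}(x)*z)$, where $*$ is binary convolution [20].

The next argument extends to quotient codes a weight enumerator bound of Hązła, Samorodnitsky and Sberlo [21]. Fix $\theta\in[2^\varepsilon-1,1]$. For disjoint sets $I$ and $J$, define

$$\Sigma(I,J)=\sum_{\text{classes}}\max\big\{\theta^{|\operatorname{supp}x\cap I|}:x\text{ in the class},\ \operatorname{supp}x\subseteq I\cup J\big\}.$$

The sum is over the classes in the user's coset, and an empty maximum is zero. We claim that

$$\log\Sigma(I,J)\le\mathbb E\,d(J\cup I_\varepsilon)+|I|\,\big(\log(1+\theta)-\varepsilon\big).\tag{15}$$

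For $I=\emptyset$, at most $2^{d(J)}$ classes contribute. For a new coordinate $i$, the inequality $\max\{a,\theta b\}\le(1-\theta)a+\theta\max\{a,b\}$ gives

$$\Sigma(I\cup\{i\},J)\le(1-\theta)\Sigma(I,J)+\theta\,\Sigma(I,J\cup\{i\}).$$

The inductive bounds for the two sums differ by $z=\mathbb E[d(J\cup\{i\}\cup I_\varepsilon)-d(J\cup I_\varepsilon)]\in[0,1]$. By convexity in $z$,

$$\log(1-\theta+\theta2^z)\le z\log(1+\theta)\le\varepsilon z+\log(1+\theta)-\varepsilon,$$

and (15) follows by induction.

A user of rate $R$ has $2^{nR}\theta^{\tau n}\le\Sigma(\{1,\dots,n\},\emptyset)$. By (14) and (15),

$$R\le\tau\log(1/\theta)+\log(1+\theta)-\varepsilon+o(1).$$

Take $\theta=\max\{2^\varepsilon-1,\ \tau/(1-\tau)\}$. ∎

## Appendix C. Proof of Lemmas 1 and 2

### A. Proof of Lemma 1

The Ruzsa distance is $d[X;X']=H(X-X')-\frac12H(X)-\frac12H(X')$, computed with independent copies. It is symmetric and satisfies the triangle inequality. We use [11, Theorem 1.3]: *for any $X,X'$ in a finite abelian group annihilated by $e$, there is a subgroup $P$ with $d[X;U_P]\le C_e\,d[X;X']$, where $C_e=O(e^3)$.* Put

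$$\kappa=4C_e+4,\qquad\gamma=\Big(1+\frac1{3\kappa}\Big)^{-1},\qquad s=\lfloor\log_4K\rfloor,\qquad\eta=\gamma^s.$$

Let $\Gamma$ be the ambient group. Let $I$ be a uniformly random $k$-subset of $\{1,\dots,K\}$, and let $S_I=\sum_{i\in I}X_i$. For $V\le V'$, define

$$f_k(V)=\mathbb E_I H(S_I\bmod V),\qquad\phi_k(V,V')=f_k(V)-f_k(V'),$$
$$\alpha_k(V,V')=\log|V'/V|-\phi_k(V,V').$$

Both $\phi_k$ and $\alpha_k$ are nonnegative and additive along chains of subgroups. The quantity $\phi_k$ is the average of $H(S_I\bmod V\mid S_I\bmod V')$. Conditioning on an added summand shows that $\phi_k$ is nondecreasing in $k$, so $\alpha_k$ is nonincreasing. We have $\Delta=f_K(0)-f_1(0)$. We will find $V$ with

$$\alpha_K(0,V)+f_1(V)\le10\kappa\eta\Delta,\tag{16}$$

which proves the lemma with $c=\log_4(1/\gamma)$ and $C_0=20\kappa$.

**Claim 1.** *Let $3k\le K$, $V\le V^+$ and $\epsilon=\phi_{2k}(V,V^+)-\phi_k(V,V^+)$. There is $V'$ between $V$ and $V^+$ with $\alpha_k(V,V')+\phi_k(V',V^+)\le\kappa\epsilon$.*

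*Proof.* Draw $I$, and then a value of $S_I\bmod V^+$. Let $F_I$ be the conditional law of $S_I\bmod V$ given this value, translated into $V^+/V$. If $(I,J)$ is a uniform pair of disjoint $k$-sets and the two values are drawn independently, then $\mathbb E\,d[F_I;-F_J]\le\epsilon$. This holds because conditioning on both values leaves no more entropy than conditioning on their sum.

Now draw $I$ and $I'$ independently, and then $J$ uniformly among the $k$-sets disjoint from both. By symmetry, $(I,J)$ and $(I',J)$ are uniform disjoint pairs. The triangle inequality gives $\mathbb E\,d[F_I;F_{I'}]\le2\epsilon$.

Fix a law $F^*$ with $\mathbb E\,d[F_I;F^*]\le2\epsilon$. Some $F_I$ is within distance $2\epsilon$ of $F^*$, so the cited theorem gives a subgroup $P=V'/V$ of $V^+/V$ with $d[F^*;U_P]\le2C_e\epsilon$. Hence $2\,\mathbb E\,d[F_I;U_P]\le\kappa\epsilon$. Finally,

$$2d[F_I;U_P]=\delta_{F_I}(P)+H(F_I\bmod P),$$

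and the two terms have means $\alpha_k(V,V')$ and $\phi_k(V',V^+)$. ∎

**Claim 2.** *Let $k\le2^{s-1}$, $V\le V'$ and $\alpha=\alpha_k(V,V')$. There is $V''$ between $V$ and $V'$ with $\alpha_K(V,V'')\le\eta\alpha$ and $\log|V'/V''|\le2\alpha$.*

*Proof.* Start with $P=V'$ and visit the scales $l=k,2k,\dots,2^{s-1}k$. All of them satisfy $3l\le K$. At scale $l$, let $a=\alpha_l(V,P)$. If $\alpha_{2l}(V,P)\le\gamma a$, keep $P$.

Otherwise, $\phi_{2l}(V,P)-\phi_l(V,P)\le(1-\gamma)a\le a/(3\kappa)$. Claim 1 gives $P'$ between $V$ and $P$ with $\alpha_l(V,P')+\phi_l(P',P)\le a/3$. Replace $P$ by $P'$. The loss in size is

$$\log|P/P'|=\alpha_l(P',P)+\phi_l(P',P)\le4a/3.$$

From one scale to the next, $a$ is multiplied by at most $\gamma$, and by at most $1/3$ when there is a replacement. So the final value of $a$ is at most $\eta\alpha$, and the total loss is at most $\frac43\alpha(1+\frac13+\cdots)=2\alpha$. Take $V''$ to be the final $P$. ∎

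We now prove (16). Claim 1, with $k=1$ and the pair $0\le\Gamma$, gives $V_0$ with $\alpha_1(0,V_0)+f_1(V_0)\le\kappa\Delta$. If $\eta>1/2$, then $V_0$ satisfies (16). So assume $\eta\le1/2$, which implies $s\ge1$. Claim 2 gives $V_1\le V_0$ with

$$\alpha_K(0,V_1)\le\kappa\eta\Delta,\qquad f_1(V_1)\le f_1(V_0)+2\alpha_1(0,V_0)\le2\kappa\Delta.$$

Monotonicity of $\phi_k(0,V_1)$ then gives $f_K(V_1)\le f_1(V_1)+\Delta\le3\kappa\Delta$.

Let $V$ be maximal among the subgroups containing $V_1$ that satisfy $\alpha_K(V_1,V)\le\eta\log|V/V_1|$. Since $\log|V/V_1|\le\alpha_K(V_1,V)+f_K(V_1)$, we have $\log|V/V_1|\le6\kappa\Delta$. Therefore

$$\alpha_K(0,V)\le7\kappa\eta\Delta.\tag{17}$$

We claim that $f_k(V)\le\gamma f_{2k}(V)$ for every $k\le2^{s-1}$. Suppose not. Then $f=f_k(V)$ is positive and $f_{2k}(V)-f<f/(3\kappa)$. Claim 1, with $V^+=\Gamma$, gives $V'\ge V$ such that $\alpha=\alpha_k(V,V')$ satisfies $\alpha+f_k(V')<f/3$. Claim 2 then gives $V''\ge V$ with

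$$\log|V''/V|\ge\log|V'/V|-2\alpha=f-f_k(V')-\alpha>\alpha$$

and $\alpha_K(V,V'')\le\eta\alpha\le\eta\log|V''/V|$. By additivity along $V_1\le V\le V''$, this contradicts the maximality of $V$.

Iterating the claim gives $f_1(V)\le\eta f_{2^s}(V)\le\eta f_K(V_1)\le3\kappa\eta\Delta$. Together with (17), this proves (16). ∎

### B. Proof of Lemma 2

Let $b=\dim(B/A)$, and choose $V/A$ uniformly among the $j$-dimensional subspaces of $B/A$. Fix $D$. Let $N$ be the kernel of the surjection $B/A\to(B+D^n)/(A+D^n)$, and let $k=\dim N$. Each nonzero vector lies in $V/A$ with probability at most $p^{j-b}$, so

$$\mathbb E\,|N\cap(V/A)|\le2p^{(j+k-b)^+}.$$

Let $J$ be the number of subspaces of $\mathbb F_p^L$. By Markov's inequality and a union bound, some $V$ satisfies $\dim(N\cap(V/A))\le(j+k-b)^++\log_p(4J)$ for all $D$ at once. The image of $V/A$ then has dimension at least $\min\{j,b-k\}-O(1)$. Hence

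$$\dim(V+D^n)\ge\min\{\dim(A+D^n)+j,\ \dim(B+D^n)\}-O(1).$$

Subtracting $\dim V=\dim A+j$ proves the lemma. ∎
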